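\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Short Proof of Identifiability for Torus-to-Torus Regression: The Pole of the M\"obius Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Biswas and Banerjee that their torus-to-torus regression curve determines its parameters. When the first predictor is fixed, the link is a reduced fraction in the second. Its pole determines its denominator, hence its numerator, and every parameter can be read from the numerator. The proof needs no linear independence of real powers and no separate treatment of unequal exponents. It covers the whole parameter space, and it also shows that five design points suffice.
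\end{abstract}

\section{Introduction}

A wind direction and a wave direction, recorded together, form a point on a torus. To predict one such pair from an earlier one during a cyclone, \citet{BB} introduced a regression model with a generalized M\"obius link. Their main theorem states that its five parameters are identifiable.

\medskip\noindent
\textbf{Motivation:}
One parameter, $\eta$, is a real exponent, so the link is in general not a rational function of the two predictors. The original proof therefore has two stages. It first excludes unequal exponents by a linear independence argument, and then identifies the other parameters. However, only one predictor carries the exponent. Once that predictor is fixed, its power is just a coefficient of a fraction of degree one, and it is identified together with the other coefficients.

\medskip\noindent
\textbf{Our Contributions:}
\begin{itemize}
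\item We prove the theorem at full strength in a single stage. The tool is the fact that a nonzero polynomial in one variable has finitely many roots.
\item As a by-product, we show that agreement at five suitable points can replace agreement on the whole torus.
\end{itemize}

Section~\ref{sec:lit} credits earlier work. Section~\ref{sec:model} defines the curve, proves the theorem and compares the two proofs. Section~\ref{sec:conc} concludes.

\section{M\"obius Links and Identifiability in the Literature}\label{sec:lit}

\noindent
\textbf{Circular and toroidal regression:}
M\"obius links between two circles were used by \citet{DM} and \citet{KSS}. \citet{JB} proved identifiability for the latter model and for two extensions with several circular regressors. The toroidal curve studied here and Theorem~\ref{thm:main} are due to \citet{BB}, whose proof is the only earlier one known to us. Their last step uses the principle that two M\"obius maps with infinitely many common values coincide. We use the same principle, in polynomial form, before anything is known about the exponents.

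\medskip\noindent
\textbf{Reduced fractions:}
It is classical that a rational function has only one expression in lowest terms with a monic denominator. Reading parameters from that expression is the idea of the transfer function approach to structural identifiability, associated with \citet{BA}. We claim no novelty for this idea, only for the observation that it settles the whole theorem at once. None of the results cited in this section is assumed below.

\section{The Torus-to-Torus Regression Model}\label{sec:model}

\subsection{Regression Curve}

Let $\Omega=\{z\in\mathbb C:|z|=1\}$. For real $\eta$ and $z=e^{i\theta}$ with $0\le\theta<2\pi$, put $z^\eta=e^{i\eta\theta}$. Call $\boldsymbol\xi=(\eta,\beta_0,\beta_1,\gamma_0,\gamma_1)$ \emph{admissible} if
\[
\eta\in\mathbb R\setminus\{0,1\},\qquad
\beta_0,\gamma_0\in\Omega,\qquad
\beta_1,\gamma_1\in\mathbb C\setminus\Omega .
\]
The regression curve of $\boldsymbol\xi$ is the map $(f_1,f_2)$ on $\Omega^2$ given by
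\begin{equation}\label{eq:curve}
f_1(z,w;\eta,\beta_0,\beta_1)=\beta_0\,\frac{z^\eta+\beta_1w}{w+\overline{\beta_1}z^\eta},
\qquad
f_2(z,w;\eta,\gamma_0,\gamma_1)=\gamma_0\,\frac{w+\gamma_1z^\eta}{z^\eta+\overline{\gamma_1}w}.
\end{equation}
No numerator or denominator vanishes on $\Omega^2$, since each is a sum of two terms of different moduli.

\subsection{Identifiability of the Model}

For fixed $z$, the denominator of $f_1$ is $w-p$, where $p$ is the pole. Equal curves have the same pole, hence the same denominator, hence the same numerator. The proof below writes this out.

\begin{theorem}[\citealp{BB}]\label{thm:main}
Let $\boldsymbol\xi=(\eta,\beta_0,\beta_1,\gamma_0,\gamma_1)$ and $\boldsymbol\xi'=(\eta',\beta_0',\beta_1',\gamma_0',\gamma_1')$ be admissible. If their regression curves agree on $\Omega^2$, then $\boldsymbol\xi=\boldsymbol\xi'$.
\end{theorem}

\begin{proof}
Fix $z\in\Omega$ and write $f_1=N(w)/(w-p)$, where
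\[
N(w)=\beta_0z^\eta+\beta_0\beta_1w,\qquad p=-\overline{\beta_1}z^\eta .
\]
Define $\widetilde N$ and $\tilde p$ in the same way from $\boldsymbol\xi'$. The polynomial equation
\begin{equation}\label{eq:cross}
N(w)(w-\tilde p)=\widetilde N(w)(w-p)
\end{equation}
holds for all $w\in\Omega$, and therefore for all $w\in\mathbb C$. Put $w=p$. Since $N(p)=\beta_0z^\eta(1-|\beta_1|^2)\ne0$, we get $p=\tilde p$, and so $N=\widetilde N$. Thus, for every $z\in\Omega$,
\begin{equation}\label{eq:coef}
\beta_0z^\eta=\beta_0'z^{\eta'},\qquad \beta_0\beta_1=\beta_0'\beta_1'.
\end{equation}
Taking $z=1$ gives $\beta_0=\beta_0'$. Cancelling this factor gives $\beta_1=\beta_1'$ and $e^{i\eta\theta}=e^{i\eta'\theta}$ on $[0,2\pi)$. The right derivative at $\theta=0$ gives $\eta=\eta'$.

Finally, \eqref{eq:curve} shows that $1/f_2(z,w;\eta,\gamma_0,\gamma_1)=f_1(z,w;\eta,\overline{\gamma_0},\overline{\gamma_1})$, so what was just proved for $f_1$ gives $\gamma_0=\gamma_0'$ and $\gamma_1=\gamma_1'$.
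\end{proof}

\noindent
\textbf{Note:}
\begin{itemize}
\item The proof treats $\beta_1=0$, $0<|\beta_1|<1$ and $|\beta_1|>1$ alike. It never uses the restriction $\eta,\eta'\notin\{0,1\}$, and it shows that each component alone determines its own three parameters.
\item Only small $\theta\ge0$ are needed. The theorem therefore also holds if arguments are taken in $(-\pi,\pi]$.
\item The condition $|\beta_1|\ne1$ says exactly that the pole does not cancel, and it is necessary. If $|\beta_1|=1$, then $f_1=\beta_0\beta_1$ wherever it is defined, so $\beta_0$ and $\beta_1$ cannot be separated.
\end{itemize}

The next statement is not needed for Theorem~\ref{thm:main}. It follows from the observation that \eqref{eq:cross} has degree at most two.

\begin{corollary}
Let $w_1,w_2,w_3\in\Omega$ be distinct, let $w_4,w_5\in\Omega$ be arbitrary, and let $\theta_4,\theta_5\in(0,2\pi)$ have an irrational ratio. If the curves of two admissible vectors $\boldsymbol\xi$ and $\boldsymbol\xi'$ agree at
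\[
(1,w_1),\quad(1,w_2),\quad(1,w_3),\quad(e^{i\theta_4},w_4),\quad(e^{i\theta_5},w_5),
\]
then $\boldsymbol\xi=\boldsymbol\xi'$.
\end{corollary}

\begin{proof}
For $z=1$, equation \eqref{eq:cross} has three distinct solutions, so it is an identity in $w$. As before, \eqref{eq:coef} holds at $z=1$, whence $\beta_0=\beta_0'$ and $\beta_1=\beta_1'$. With these equalities, \eqref{eq:cross} at a point $(z,w)$ reduces to
\[
\beta_0(1-|\beta_1|^2)\,w\,(z^\eta-z^{\eta'})=0 .
\]
The last two points now give $(\eta-\eta')\theta_j\in2\pi\mathbb Z$ for $j=4,5$. Since $\theta_4/\theta_5$ is irrational, $\eta=\eta'$. Passing to $1/f_2$ identifies $\gamma_0$ and $\gamma_1$.
\end{proof}

\subsection{Comparison}

For each component, the proof of \citet{BB} takes the following steps.
\begin{enumerate}
\item It expands the cross-multiplied identity in the four functions $z^\eta w$, $z^{\eta'}w$, $z^{\eta+\eta'}$ and $w^2$.
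\item It supposes that $\eta\ne\eta'$ and invokes the linear independence of these functions on $\Omega^2$.
\item It obtains four nonlinear equations in the parameters and their conjugates, and derives the contradiction $|\beta_1'|=1$.
\item With $\eta=\eta'$ established, it substitutes $t=w/z^\eta$ and concludes that two M\"obius maps of $t$ coincide.
\item It passes from equality of these maps to equality of their parameters.
\end{enumerate}
The facts used in steps 2 and 5 are true, but they are stated there without proof. Step 2 concerns real exponents, so it is more than a comparison of polynomial coefficients. Step 5 needs $|\beta_1|\ne1$, by the last item of the Note.

The present proof dispenses with steps 1--3 and with the change of variable. The evaluation at $w=p$ is no more work than a justification of step 5 alone. Because it is carried out in the variable $w$, it yields $\beta_0z^\eta$ rather than just $\beta_0$, and so it identifies the exponent as well.

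\section{Discussion and Conclusion}\label{sec:conc}

Identifiability of the torus-to-torus curve rests on one computation: the numerator of the link takes the nonzero value $\beta_0z^\eta(1-|\beta_1|^2)$ at the root of the denominator. This explains why the modulus conditions are needed and why the exponent needs no restriction. Like the original theorem, our statements concern the regression curve itself. They make no claim about the sampling behaviour of estimators based on the geometric loss.

\end{document}
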